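# The Depth of Spectrally Normalized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how deep a spectrally normalized network must be to approximate 1-Lipschitz functions when its width is unlimited. Such networks were recently shown to be universal, but the depth they need was unknown. We show that accuracy $\epsilon$ on the unit ball of $\mathbb R^d$ requires depth $\epsilon^{-\Theta(d)}$, for all $d\ge210$ and all $\epsilon$ below a universal constant. In particular, no fixed depth is universal. The lower bound holds for scalar functions, for every width, and for arbitrary 1-Lipschitz activations chosen neuron by neuron. The upper bound holds for ReLU networks and vector-valued maps. We also determine what is gained by letting the product of the spectral norms grow to $K$. On a randomly labeled sample of exponential size, which has a 2-Lipschitz interpolant, the required depth is $\exp(\tilde\Theta(d/K^2))$ up to polynomial factors. Networks of polynomial depth can therefore lose a factor $\sqrt{d/\log d}$ in certified radius, however wide they are.

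## 1 Introduction

Bounding the spectral norm of every weight matrix is a standard way to obtain a neural network with a known Lipschitz constant. It is used for the discriminators of generative models (Miyato et al., 2018), for classifiers with certified robustness (Tsuzuku et al., 2018), and for denoisers inside convergent iterative methods (Ryu et al., 2019). The constraint is imposed layer by layer, so it may exclude functions that are Lipschitz as a whole. Anil et al. (2019) asked whether such networks can approximate every 1-Lipschitz function. Goujon (2026) and Murari et al. (2026) recently showed that they can, when both width and depth may grow.

In this paper, we ask how much of that depth is necessary. For unconstrained networks, width can replace depth, since one hidden layer is universal. A similar statement holds for Lipschitz networks whose hidden layers are constrained in the $\infty$-norm. There, three layers with full sorting are universal (Cohen et al., 2019), and pairwise sorting needs depth only logarithmic in $1/\epsilon$ (Tanielian et al., 2021). We show that under the spectral norm the depth itself suffers the curse of dimensionality.

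Counting parameters cannot prove this, because the width is unlimited. Counting linear pieces cannot either, because we allow activations with any number of pieces. We instead follow the squared distance that each layer removes from a pair of inputs. Each neuron removes a quantity of a restricted form, and all neurons in a layer share one budget, which does not grow with the width.

### 1.1 Contributions and Paper Organization

Section 2 defines the approximation and interpolation problems. Section 3 gives a folding subroutine and builds a network for each problem from it. Section 4 bounds the depth of these networks. Section 5 contains our main results, which are lower bounds valid for every width. They match the upper bounds up to a constant factor in the exponent for approximation, and up to a logarithmic factor in the exponent for interpolation. Section 6 extends them to sorting, residual and sandwich layers, and Section 7 lists open problems. The proofs are in the Appendix.

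### 1.2 Related Work

Anil et al. (2019) proved universality of GroupSort networks under $\infty$-norm constraints. Neumayer et al. (2023) studied learnable splines and the limitations of ReLU. In the Euclidean setting, Goujon (2026) proves universality for ReLU and notes that the construction controls neither width nor depth. Murari et al. (2026) prove universality for ReLU, GroupSort, spline and residual architectures. The closest depth lower bounds are those of Zhang et al. (2022), which concern pairwise sorting under the $\infty$-norm and are linear in $d$.

Our interpolation result is related to the law of robustness of Bubeck and Sellke (2021), which says that fitting random labels with a small Lipschitz constant takes many parameters. We show that certifying the constant by spectral norms can take many layers, whatever the number of parameters.

Our lower bound adapts ideas from other areas. We test a network against a signed measure obtained by truncating a coupling, as in pseudo-calibration (Barak et al., 2016). Its approximate positivity comes from a dense model argument (Green and Tao, 2008; Reingold et al., 2008), in the form of sampling a zonoid (Bourgain et al., 1989). Charging each rectangle by its Euclidean size is in the spirit of the nonnegative nuclear norm (Fawzi and Parrilo, 2015).

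## 2 Problem Setting and Notations

Vector norms are Euclidean, $B^d$ is the unit ball, and $Q^d=\{\pm d^{-1/2}\}^d$. A *contraction* is an affine map whose linear part has spectral norm at most one. For $L\ge1$, let $\mathcal N_L$ be the set of networks
$$g=A_L\circ\sigma_L\circ A_{L-1}\circ\dots\circ\sigma_1\circ A_0,$$
where each $A_\ell$ is a contraction and each $\sigma_\ell$ applies a 1-Lipschitz function to every coordinate. These functions may differ between neurons. Widths are finite but arbitrary. Identity activations give $\mathcal N_L\subseteq\mathcal N_{L+1}$.

Rescaling an activation to $t\mapsto\sigma(ct)/c$ keeps it 1-Lipschitz. Hence a network whose spectral norms have product $K$ equals $Kg$ for some $g\in\mathcal N_L$. For the same reason, $(\alpha g_1,\beta g_2)\in\mathcal N_L$ whenever $g_1,g_2\in\mathcal N_L$ and $\alpha^2+\beta^2\le1$.

**Approximation.** Let $L^*(\epsilon,d)$ be the least $L$ such that every 1-Lipschitz $f:B^d\to\mathbb R$ is uniformly within $\epsilon$ of some $g\in\mathcal N_L$.

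**Interpolation.** For finite samples $X$ and $Y$, let $L_K(X,Y)$ be the least $L$ such that some $g\in\mathcal N_L$ has $Kg\ge1$ on $X$ and $Kg\le-1$ on $Y$. Such a network certifies its labels within radius $1/K$.

We write $\bar g_X$ for the average of $g$ over $X$, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive universal constants that may change between uses.

## 3 Constructions

We describe the folding subroutine in Section 3.1 and the two networks in Section 3.2.

### 3.1 Folding

Let $|a|$ be the entrywise absolute value of a vector. Applying it removes from a pair the squared distance
$$\ell(a,a')=\|a-a'\|^2-\big\||a|-|a'|\big\|^2=4\sum_{r:\,a_ra'_r<0}|a_ra'_r| .$$
Suppose points $x_i$, targets $z_i$, codes $a_i$ and an integer $T\ge1$ satisfy
$$\|x_i-x_j\|^2-\|z_i-z_j\|^2=T\,\ell(a_i,a_j)\quad\text{for all }i,j.\tag{1}$$
The subroutine `Fold` passes through the configurations
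$$H_t(i)=\big(\sqrt{1-t/T}\,x_i,\ \sqrt{t/T}\,z_i,\ a_i\big),\qquad t=0,\dots,T.$$
Each step applies the absolute value to the last block and then a contraction that leads to the next configuration. Interpolating squared distances in a larger space is a classical device in discrete geometry (Bezdek and Connelly, 2002).

### 3.2 Networks

**`FoldApprox`.** The input is $\epsilon\in(0,1)$ and a 1-Lipschitz map $F:B^d\to\mathbb R^m$ with $F(0)=0$.

1. Take a maximal $\epsilon$-separated set $x_1,\dots,x_N$ in $B^d$. Set $\kappa=\epsilon^{3/2}/\sqrt{Nd}$ and $T=\lceil N/\kappa^2\rceil$.
2. Compute $(\sqrt{1-\epsilon}\,x,\,b(x))$, where $b_i(x)=\kappa\,(1-\|x-x_i\|_1/\epsilon)_+$.
3. Form the code $a(x)$ with coordinates $c_{ij}(b_i(x)-b_j(x))/\kappa$ for $i<j$, where
$$4Tc_{ij}^2=(1-\epsilon)\big(\|x_i-x_j\|^2-\|F(x_i)-F(x_j)\|^2\big).$$
4. Run `Fold` with points $\sqrt{1-\epsilon}\,x_i$, targets $\sqrt{1-\epsilon}\,F(x_i)$ and codes $a(x_i)$.

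**`FoldFit`.** The input is $K\ge8$ and labeled points $x_i\in Q^d$. For a sequence $J\in[d]^n$, write $x_J\in\{\pm\}^n$ for the signs of $x$ along $J$.

1. Set $n_0=64d$, $b=1+\lceil4n_0/K^2\rceil$, $\gamma=(b-1)/n_0$, $\omega=\pi\sqrt d/2$ and $T=\lceil2\omega^2n_0\binom{n_0}{b}\rceil$.
2. Compute $(x,a(x))/\sqrt2$. The code $a(x)$ has one coordinate for each $b\le n\le n_0$, each $J\in[d]^n$, and each unordered pair of strings $\alpha,\beta\in\{\pm\}^n$ that differ in exactly $b$ positions, including the last. With either fixed order of the pair, that coordinate is
$$c_nd^{-n/2}\big(\mathbf 1[x_J=\alpha]-\mathbf 1[x_J=\beta]\big),\qquad Tc_n^2=\frac{b-1}{n-1}-\gamma .$$
3. Run `Fold` for $T$ steps, and map the resulting points to $\sqrt{\gamma/2}\,e_i$. Appendix A.3 identifies the targets and shows that this map is a contraction.
4. Output $(M_+-M_-)/\sqrt2$, where $M_\pm$ is the largest coordinate among the indices labeled $\pm1$.

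The weights $c_n$ come from the unbiased estimator of Haldane (1945) for inverse binomial sampling.

## 4 Analysis

Section 4.1 states the guarantees of the constructions, and Section 4.2 compares them with earlier results.

### 4.1 Correctness and Depth

**Lemma 1.** *Under (1), `Fold` is a network in $\mathcal N_T$ that maps $(x_i,a_i)$ to $z_i$ for every $i$.*

**Theorem 1 (Approximation).** *For $\epsilon\in(0,1)$ and any $m$, every 1-Lipschitz map $F:B^d\to\mathbb R^m$ is uniformly within $\epsilon$ of a spectrally normalized ReLU network of depth at most $(C/\epsilon)^{4d+7}$.*

**Theorem 2 (Interpolation).** *Let $X,Y\subseteq Q^d$ be disjoint and nonempty, and suppose any two points of $X\cup Y$ are at distance at least one. For every $K\ge8$,*
$$L_K(X,Y)\le Cd^4\exp\big(Cd\ln K/K^2\big).$$

Theorem 2 gives exponential depth for constant $K$ and polynomial depth for $K$ of order $\sqrt d$.

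### 4.2 Comparison to Previous Work

The qualitative content of Theorem 1 is due to Goujon (2026) and Murari et al. (2026). We include a self-contained proof because we need an explicit count of the layers.

That count may look wasteful, since it is polynomial in the size of an $\epsilon$-net, whereas pairwise sorting under the $\infty$-norm needs depth only logarithmic in that size. The difference lies in copying. Making $s$ copies of a coordinate has $\infty$-norm one but spectral norm $\sqrt s$. The next section shows that no construction avoids the polynomial dependence. To our knowledge, it gives the first depth lower bounds in the Euclidean setting that hold for all widths and all componentwise activations.

## 5 Lower Bound

We first isolate the only property of networks that the proof uses. Two real functions $p,q$ are *comonotone* if $\Delta p\,\Delta q\ge0$ for all $x,y$, where $\Delta p=p(x)-p(y)$.

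**Definition 1.** A map $g$ has a *certificate of weight* $\Gamma$ if there are finitely many comonotone pairs $(p_j,q_j)$ such that, for all $x,y$,
$$\|x-y\|^2-\|g(x)-g(y)\|^2=\sum_j\Delta p_j\,\Delta q_j,\qquad \sum_j\big((\Delta p_j)^2+(\Delta q_j)^2\big)\le\Gamma\|x-y\|^2 .$$

The identity implies that $g$ is 1-Lipschitz. It is a form of the quadratic constraints of Fazlyab et al. (2019). The weight depends on the depth alone.

**Lemma 2.** *Every $g\in\mathcal N_L$ has a certificate of weight $8L$.*

Next we describe couplings that are close to having finite rank.

**Definition 2.** Let $\mu,\nu$ be distributions on the unit sphere of $\mathbb R^d$, and let $\Lambda\ge1\ge\eta>0$. A coupling $P$ of $\mu$ and $\nu$ is *$(\Lambda,\eta)$-compressible* if there are measurable maps $\phi,\psi$ into some $\mathbb R^r$ satisfying two conditions.

1. Under $\mu$ and $\nu$ respectively, they have mean zero, covariance at most $I$, and squared norm at most $\Lambda$.
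2. For all $u\in L^2(\mu)$ and $v\in L^2(\nu)$,
$$\big|\operatorname{Cov}_P(u(x),v(y))-\langle\mathbb E_\mu[u\phi],\mathbb E_\nu[v\psi]\rangle\big|\le\eta\sqrt{\operatorname{Var}_\mu u\,\operatorname{Var}_\nu v}.$$

**Theorem 3.** *Let $P$ be $(\Lambda,\eta)$-compressible, and let $X,Y$ be i.i.d. samples from $\mu,\nu$, each of size $N\ge10^6\Lambda^2/\eta^4$. With probability at least $0.9$, every scalar $g$ with a certificate of weight $\Gamma\ge1$ satisfies*
$$(\bar g_X-\bar g_Y)^2\le\mathbb E_P\|x-y\|^2+30\,\Gamma\eta\ln(2N).$$

Two finite samples can be farther apart than the distributions they come from, and a general Lipschitz function can use this extra distance. Theorem 3 says that a network cannot, unless its depth is comparable to $1/\eta$. We apply it to two couplings.

**Theorem 4 (Approximation).** *There is a universal $\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $k=\lfloor d/10\rfloor\ge1$,*
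$$L^*(\epsilon,d)\ge\frac{\epsilon^{1-k/20}}{120\,k\ln(1/\epsilon)} .$$
*Consequently, $\ln L^*(\epsilon,d)=\Theta(d\ln(1/\epsilon))$ uniformly over $d\ge210$ and $\epsilon\le\epsilon_0$.*

In these dimensions, no fixed depth is universal. At the fixed accuracy $\epsilon_0$, the depth is already exponential in $d$.

**Theorem 5 (Interpolation).** *Let $d$ exceed a universal constant, and let $X,Y$ be independent uniform samples from $Q^d$, each of size $\lceil e^{d/20}\rceil$.*

1. *For each $L$, with probability at least $0.9$, every scalar $g\in\mathcal N_L$ satisfies $|\bar g_X-\bar g_Y|\le C\sqrt{\ln(2Ld)/d}$.*
2. *For each $K\ge8$, with probability at least $0.8$, some 2-Lipschitz function equals $1$ on $X$ and $-1$ on $Y$, and*
$$\frac1{2d}\exp\big(cd/K^2\big)\le L_K(X,Y)\le Cd^4\exp\big(Cd\ln K/K^2\big).$$

This sample can be classified robustly at radius $1/2$. Networks of polynomial depth certify only radius $O(\sqrt{\ln d/d})$ through their spectral norms, and radius $1/\sqrt d$ is attainable.

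## 6 Extension to Other Lipschitz Layers

Several architectures were designed to be more expressive than plain spectral normalization. Let $\sigma$ be componentwise, nondecreasing and 1-Lipschitz. We consider three kinds of layers:

- MaxMin layers, which sort disjoint pairs of coordinates (Anil et al., 2019);
- residual layers $h\mapsto h-2W^\top\sigma(Wh+b)$ with $\|W\|\le1$ (Meunier et al., 2022);
- sandwich layers $h\mapsto\sqrt2A^\top\sigma(\sqrt2Bh+b)$ with $AA^\top+BB^\top=I$, where diagonal scalings are absorbed into $\sigma$ (Wang and Manchester, 2023).

**Corollary 1.** *The lower bounds in Theorems 4 and 5 hold for compositions of $L$ maps, each of which is in $\mathcal N_1$ or is one of these layers. If layers may also sort groups of up to $s\ge2$ coordinates, the bounds hold with $CL\ln s$ in place of $L$.*

## 7 Conclusion

We determined the order of the exponent in the depth that spectrally normalized networks need for universal approximation. Unlimited width and arbitrary activations do not change this order. We also found a nearly tight trade-off between depth and the product of the spectral norms on random data.

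Several questions remain. The exponent of $1/\epsilon$ lies between about $d/200$ and $4d$, and we do not know the right constant. Theorem 4 gives nothing for $2\le d<210$. Our hard functions are random and have long descriptions, so an explicit function with a comparable bound would be of interest. Finally, the factor $\ln K$ in Theorem 5 may be removable.

## Appendix A. Correctness and Depth: Proofs of Lemma 1 and Theorems 1 and 2

If two finite indexed families have the same pairwise distances, a contraction maps the first to the second: project onto the affine hull and apply an isometry. We use this fact repeatedly.

### A.1 Proof of Lemma 1

By (1), applying the absolute value to the last block of $H_t$ lowers the squared distance of the pair $(i,j)$ by $(\|x_i-x_j\|^2-\|z_i-z_j\|^2)/T$. The result has the same pairwise distances as $H_{t+1}$, so a contraction maps it to $H_{t+1}$. After $T$ steps we project onto the middle block. ∎

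### A.2 Proof of Theorem 1

By translating the output, assume $F(0)=0$. A volume bound gives $N\le(3/\epsilon)^d$.

**The network is spectrally normalized.** Step 2 of `FoldApprox` takes two layers. The first applies the isometry
$$x\mapsto\big(\sqrt{1-\epsilon}\,x,\ (\sqrt{\epsilon/N}\,(x-x_i))_{i\le N}\big)$$
and takes absolute values in the last $N$ blocks. The second sums each of these blocks with weights $-1/\sqrt d$, adds $\kappa$, and applies ReLU.

Step 3 is a contraction, because $c_{ij}^2\le1/T$ and
$$\kappa^{-2}\sum_{i<j}c_{ij}^2(w_i-w_j)^2\le\frac{N}{\kappa^2T}\|w\|^2\le\|w\|^2 .$$

**Accuracy.** Separation gives $b(x_i)=\kappa e_i$. For $i<j$, the codes $a(x_i)$ and $a(x_j)$ can both be nonzero only in coordinate $ij$, where they equal $c_{ij}$ and $-c_{ij}$. Thus $\ell(a(x_i),a(x_j))=4c_{ij}^2$, and (1) holds. By Lemma 1, the network has depth $T+2$ and maps $x_i$ to $\sqrt{1-\epsilon}\,F(x_i)$, which is within $\epsilon$ of $F(x_i)$.

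**Conversion to ReLU.** On a bounded set, an identity activation is a ReLU with a large bias that the next affine map removes.

For the absolute value, fix an integer $R\ge2$ and embed $t$ as $(t,0)$. For $j=1,\dots,R$, put $\theta_j=\pi(1-j/R)$ and project onto the half-plane of angles $[\theta_j-\pi,\theta_j]$. Each projection is one ReLU and one identity between orthogonal maps. It fixes the positive axis, and it maps the ray at angle $\theta_{j-1}$ to the ray at angle $\theta_j$ with factor $\cos(\pi/R)$. The first output coordinate is therefore
$$t_++\cos^R(\pi/R)\,(-t)_+ ,$$
which is within $\pi^2|t|/(2R)\le5|t|/R$ of $|t|$.

Make this replacement in the $T+1$ layers that use absolute values. On input $x_i$, the block to which the original network applies absolute values has norm at most $2$. All layers are 1-Lipschitz, so the errors sum to at most $10(T+1)/R$. Take $R=\lceil10(T+1)/\epsilon\rceil$. The error is then at most $2\epsilon$ on the net and $4\epsilon$ on $B^d$. The depth is $O(T^2/\epsilon)=O(d^2N^4/\epsilon^7)$. Replacing $\epsilon$ by $\epsilon/4$ finishes the proof. ∎

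### A.3 Proof of Theorem 2

The parameters of `FoldFit` satisfy $b\ge2$ and $4/K^2\le\gamma\le1/8$. Also, $0\le Tc_n^2\le1$ for $b\le n\le n_0$.

**Step 2 takes one layer.** We use Fourier features (Rahimi and Recht, 2007). Draw $n$ uniformly from $[n_0]$ and $J$ uniformly from $[d]^n$. Let $w\in\mathbb R^d$ vanish outside the coordinates that appear in $J$. On those coordinates, let its entries be independent, with values $-1,0,1$ having probabilities $\frac14,\frac12,\frac14$. Then $\mathbb E\,ww^\top\preceq I/2$. For $x,y\in Q^d$, the entries of $\omega(x-y)$ lie in $\{0,\pm\pi\}$, so
$$\mathbb E\cos(\omega\langle w,x-y\rangle)=\Pr[x_J=y_J].$$

For each value $w$ of probability $\pi_w>0$, create two neurons with pre-activation $\sqrt{\pi_w}\langle w,x\rangle$. This linear map is a contraction. With 1-Lipschitz activations, the two neurons output $\sqrt{\pi_w}\,\omega^{-1}$ times $\cos(\omega\langle w,x\rangle)$ and $\sin(\omega\langle w,x\rangle)$. On $Q^d$, these features have the same Gram matrix as
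$$\Psi(x)=\omega^{-1}n_0^{-1/2}\big(d^{-n/2}\mathbf 1[x_J=\alpha]\big)_{n,J,\alpha},$$
so a contraction maps them to $\Psi(x)$.

The coordinates of $a$ are $c_n\omega\sqrt{n_0}\,(\Psi_{n,J,\alpha}-\Psi_{n,J,\beta})$. Each $\alpha$ has at most $\binom{n_0}b$ partners $\beta$, so the map $\Psi\mapsto a$ has squared norm at most $2\binom{n_0}b\omega^2n_0/T\le1$. Running this network in parallel with the identity gives $(x,a(x))/\sqrt2$.

**The targets in Step 3.** Fix $i\ne j$, and let $h\ge1/4$ be the fraction of coordinates where $x_i$ and $x_j$ differ, so that $\|x_i-x_j\|^2=4h$. Sample coordinates independently and uniformly, and let $\tau$ be the time of the $b$-th disagreement. Then
$$\mathbb E\,\frac{b-1}{\tau-1}=\sum_{n\ge b}\binom{n-2}{b-2}h^b(1-h)^{n-b}=h .$$
The two codes have opposite signs in a coordinate only when $\{(x_i)_J,(x_j)_J\}=\{\alpha,\beta\}$. Therefore
$$T\ell(a(x_i),a(x_j))=4\,\mathbb E\Big[\Big(\frac{b-1}{\tau-1}-\gamma\Big)\mathbf 1[\tau\le n_0]\Big]=4(h-\gamma+r_{ij}),$$
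where $0\le r_{ij}\le\gamma\Pr[\tau>n_0]$. Hoeffding's inequality gives $\Pr[\tau>n_0]\le e^{-n_0/32}=e^{-2d}$.

Let $G$ have diagonal entries $2\gamma$ and off-diagonal entries $2r_{ij}$. There are at most $2^d$ points, so the off-diagonal row sums are at most $\gamma$, and $G\succeq\gamma I$. Choose vectors $z_i$ with Gram matrix $G$. Then $\|z_i-z_j\|^2=4\gamma-4r_{ij}$, which gives (1). Equation (1) is preserved when points, targets and codes are all divided by $\sqrt2$. Since $G\succeq\gamma I$, a contraction maps $z_i/\sqrt2$ to $\sqrt{\gamma/2}\,e_i$.

**Step 4 and the depth.** The maximum of $s$ and $t$ is $\frac1{\sqrt2}\big(\frac{s+t}{\sqrt2}+\big|\frac{s-t}{\sqrt2}\big|\big)$, which takes one layer. Two tournaments therefore compute $M_\pm$ in at most $d$ layers. The output is $\pm\sqrt\gamma/2$ with the correct sign, and $\sqrt\gamma/2\ge1/K$.

The total depth is at most $T+d+1$. Since $b-2\le4n_0/K^2$,
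$$\binom{n_0}{b}\le n_0^2\binom{n_0}{b-2}\le n_0^2\,(eK^2/4)^{4n_0/K^2},$$
which gives the stated bound. ∎

## Appendix B. Certificates: Proofs of Lemma 2 and Corollary 1

*Proof of Lemma 2.* Suppose $g_1$ and $g_2$ have certificates of weights $\Gamma_1$ and $\Gamma_2$. Take the pairs of $g_1$, together with the pairs of $g_2$ composed with $g_1$. The identities telescope, and $g_1$ is 1-Lipschitz, so these pairs certify $g_2\circ g_1$ with weight $\Gamma_1+\Gamma_2$.

For a contraction with matrix $W$, let $p_j=q_j$ be the coordinates of $(I-W^\top W)^{1/2}h$. This certificate has weight $2$.

For an activation layer, let $p_j=h_j+\sigma_j(h_j)$ and $q_j=h_j-\sigma_j(h_j)$. Then
$$\Delta p_j\Delta q_j=(\Delta h_j)^2-(\Delta\sigma_j)^2\ge0,\qquad(\Delta p_j)^2+(\Delta q_j)^2\le4(\Delta h_j)^2,$$
so the weight is $4$. The whole network has weight $6L+2\le8L$. ∎

*Proof of Corollary 1.* The proofs of the lower bounds use only that the weight is at most $8L$. It thus suffices to give each layer weight at most $8$.

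A MaxMin layer is in $\mathcal N_1$, because sorting a pair takes the absolute value of one coordinate in a rotated basis.

For a residual layer, let $U=(I-W^\top W)^{1/2}$. The layer applies the isometry $h\mapsto(Wh,Uh)$, then the 1-Lipschitz activations $t\mapsto t-2\sigma_j(t+b_j)$ on the first block, and then the transpose of the isometry. It is therefore in $\mathcal N_1$.

For a sandwich layer $g$, write $a=\sqrt2Bh+b$. Expanding the squares gives
$$\|\Delta h\|^2-\|\Delta g\|^2=\|\Delta h-\sqrt2B^\top\Delta\sigma\|^2+2\langle\Delta\sigma,\Delta a-\Delta\sigma\rangle .$$
Both terms on the right are nonnegative. The first is a sum of squares bounded by $\|\Delta h\|^2$, and contributes weight $2$. The second comes from the comonotone pairs $\sqrt2\sigma_j(a_j)$ and $\sqrt2(a_j-\sigma_j(a_j))$. Their squared increments sum to at most $2\|\Delta a\|^2\le4\|\Delta h\|^2$. The total weight is $6$.

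Finally, $s$ numbers can be sorted by $O(\ln s)$ rounds of disjoint comparisons (Ajtai et al., 1983). ∎

## Appendix C. Lower Bound: Proof of Theorem 3

### C.1 Good Event and Notation

Write $X=(x_i)_{i\le N}$ and $Y=(y_j)_{j\le N}$, and let $\hat{\mathbb E}$ denote a sample average. Put
$$\xi=(1,x,\phi(x)),\qquad\Phi=(\sqrt\Lambda,\phi(x)),\qquad\delta=\frac{\eta^2}{8\sqrt\Lambda}.$$
The good event is that
$$\|\hat{\mathbb E}\,\xi\xi^\top-\mathbb E_\mu\,\xi\xi^\top\|_F\le\eta,\tag{2}$$
$$\sup_{\|w\|\le1}\big(\hat{\mathbb E}\langle w,\Phi\rangle_+-\mathbb E_\mu\langle w,\Phi\rangle_+\big)\le\delta,\tag{3}$$
and that the same holds for $(Y,\nu,\psi)$.

Since $\|\xi\|^2\le3\Lambda$, the left side of (2) has expectation at most $3\Lambda/\sqrt N$. The left side of (3) is nonnegative. By symmetrization and the contraction principle for $t\mapsto t_+$ (Ledoux and Talagrand, 1991), its expectation is at most
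$$\frac2N\,\mathbb E\Big\|\sum_i\zeta_i\Phi(x_i)\Big\|\le3\sqrt{\Lambda/N},$$
where the $\zeta_i$ are independent uniform signs. By Markov's inequality and the assumption on $N$, the good event fails with probability at most $2(3+24)/1000<0.1$. We assume it from now on.

For a function $f$ on $[N]^2$, define the signed average
$$\tilde{\mathbb E}f=\frac1{N^2}\sum_{i,j}\big(1+\langle\phi(x_i)-\bar\phi_X,\ \psi(y_j)-\bar\psi_Y\rangle\big)f(i,j).$$
Both of its marginals are uniform. We regard a function of $(x,y)$ as a function of $(i,j)$ by evaluating it at $(x_i,y_j)$. On products,
$$\tilde{\mathbb E}[u(i)v(j)]=\bar u\,\bar v+\big\langle\hat{\mathbb E}[(u-\bar u)\phi],\ \hat{\mathbb E}[(v-\bar v)\psi]\big\rangle .\tag{4}$$
For $A\subseteq[N]$ of density $\alpha$, let $s(A)=\sqrt{\alpha(1-\alpha)}$.

### C.2 Supporting Lemmas

**Lemma 3.** *Let $A\subseteq[N]$ have density $\alpha$, and let $m_A=\hat{\mathbb E}[(\mathbf 1_A-\alpha)\phi]$. There is a measurable $u$ with values in $[0,1]$ such that $\mathbb E_\mu u=\alpha$ and $\|m_A-\mathbb E_\mu[u\phi]\|\le\eta\,s(A)$. The same holds for $(Y,\nu,\psi)$.*

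*Proof.* The set $Z=\{\mathbb E_\mu[u\Phi]:0\le u\le1\}$ is convex. It is compact, being a continuous linear image of a weakly compact subset of $L^2(\mu)$. Its support function is $w\mapsto\mathbb E_\mu\langle w,\Phi\rangle_+$. For unit $w$, (3) gives
$$\langle w,\hat{\mathbb E}[\mathbf 1_A\Phi]\rangle\le\hat{\mathbb E}\langle w,\Phi\rangle_+\le\mathbb E_\mu\langle w,\Phi\rangle_++\delta .$$
Hence $\hat{\mathbb E}[\mathbf 1_A\Phi]$ is within $\delta$ of $Z$. So some $u_0$ with values in $[0,1]$ satisfies
$$|\mathbb E_\mu u_0-\alpha|\le\delta/\sqrt\Lambda,\qquad\|\mathbb E_\mu[u_0\phi]-\hat{\mathbb E}[\mathbf 1_A\phi]\|\le\delta .$$

Take a convex combination of $u_0$ with the constant $0$ or $1$ to obtain $u_1$ of mean exactly $\alpha$. Then $\mathbb E_\mu|u_1-u_0|\le\delta/\sqrt\Lambda$, so
$$\|\mathbb E_\mu[u_1\phi]-\hat{\mathbb E}[\mathbf 1_A\phi]\|\le2\delta .$$
When $A=[N]$, we have $u_1=1$ almost everywhere, which shows $\|\bar\phi_X\|\le2\delta$. For general $A$, it follows that $\|m_A-\mathbb E_\mu[u_1\phi]\|\le4\delta$.

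A second candidate is the constant $u=\alpha$. Its error is
$$\|m_A\|\le\sqrt\Lambda\,\hat{\mathbb E}|\mathbf 1_A-\alpha|=2\sqrt\Lambda\,s(A)^2 .$$
The smaller of the two bounds is at most their geometric mean, which is $\eta\,s(A)$. ∎

**Lemma 4.** *For all $A,B\subseteq[N]$, $\ \tilde{\mathbb E}[\mathbf 1_A(i)\mathbf 1_B(j)]\ge-4\eta\,s(A)s(B)$.*

*Proof.* Take $u$ and $v$ from Lemma 3. They have values in $[0,1]$ and the same means as the indicators, so their standard deviations are at most $s(A)$ and $s(B)$. By the first condition of Definition 2, $\|\mathbb E_\mu[u\phi]\|\le s(A)$ and $\|\mathbb E_\nu[v\psi]\|\le s(B)$. Equation (4) and the second condition now give
$$\begin{aligned}\tilde{\mathbb E}[\mathbf 1_A\mathbf 1_B]&\ge\mathbb E_\mu u\,\mathbb E_\nu v+\langle\mathbb E_\mu[u\phi],\mathbb E_\nu[v\psi]\rangle-(2\eta+\eta^2)\,s(A)s(B)\\&\ge\mathbb E_P[u(x)v(y)]-4\eta\,s(A)s(B).\end{aligned}$$
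The expectation under $P$ is nonnegative. ∎

For $S\subseteq\mathbb R^d$, let $s_X(S)=s(\{i:x_i\in S\})$. For a real function $p$, let $I_X(p)=\int_{\mathbb R}s_X(\{p>t\})\,dt$, and let $V_X(p)$ be its empirical variance on $X$. Define $s_Y$, $I_Y$ and $V_Y$ in the same way.

**Lemma 5.** *$I_X(p)^2\le4\ln(2N)\,V_X(p)$, and likewise for $Y$.*

*Proof.* Sort the values as $p_1\le\dots\le p_N$, and put $w_i=\sqrt{(i/N)(1-i/N)}$. Summation by parts gives
$$I_X(p)=\sum_{i<N}(p_{i+1}-p_i)\,w_i=\sum_{i=1}^N(p_i-\bar p)(w_{i-1}-w_i).$$
For $1\le i\le N/2$, we have $|w_i^2-w_{i-1}^2|\le1/N$ and $w_i^2\ge i/(2N)$. Thus $(w_i-w_{i-1})^2\le2/(Ni)$. The squared increments are symmetric under $i\mapsto N+1-i$, and the middle one vanishes when $N$ is odd. Their sum is therefore at most $4\ln(2N)/N$. The claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma 6.** *If $p$ and $q$ are comonotone, then*
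$$\tilde{\mathbb E}[\Delta p\,\Delta q]\ge-8\eta\ln(2N)\big(V_X(p)+V_X(q)+V_Y(p)+V_Y(q)\big).$$

*Proof.* Write $S=\{p>t\}$ and $S'=\{q>t'\}$. Then
$$\Delta p\,\Delta q=\iint\Delta\mathbf 1_S\,\Delta\mathbf 1_{S'}\,dt\,dt' .$$
One of $S,S'$ contains the other. Otherwise a point of $S\setminus S'$ and a point of $S'\setminus S$ would violate comonotonicity. If $S\subseteq S'$, then
$$\Delta\mathbf 1_S\,\Delta\mathbf 1_{S'}=\mathbf 1[x\in S]\,\mathbf 1[y\notin S']+\mathbf 1[x\notin S']\,\mathbf 1[y\in S].$$
Since $s$ is unchanged by complements, Lemma 4 gives
$$\tilde{\mathbb E}[\Delta\mathbf 1_S\,\Delta\mathbf 1_{S'}]\ge-4\eta\big(s_X(S)s_Y(S')+s_X(S')s_Y(S)\big).$$
This bound is symmetric in $S$ and $S'$, so it also holds when $S'\subseteq S$. Integrating yields
$$\tilde{\mathbb E}[\Delta p\,\Delta q]\ge-4\eta\big(I_X(p)I_Y(q)+I_X(q)I_Y(p)\big).$$
Now apply $ab\le(a^2+b^2)/2$ and Lemma 5. ∎

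### C.3 Proof of Theorem 3

We apply $\tilde{\mathbb E}$ to the identity in Definition 1 and bound its three terms.

**The certificate.** A variance is half the mean squared difference of two independent draws. The sample lies on the unit sphere, so the weight condition gives
$$\sum_j\big(V_X(p_j)+V_X(q_j)\big)\le\frac{\Gamma}{2N^2}\sum_{i,i'}\|x_i-x_{i'}\|^2\le\Gamma ,$$
and likewise for $Y$. By Lemma 6,
$$\tilde{\mathbb E}(g(x)-g(y))^2\le\tilde{\mathbb E}\|x-y\|^2+16\,\Gamma\eta\ln(2N).\tag{5}$$

**The output.** By (2), $\hat{\mathbb E}\,\phi\phi^\top\preceq(1+\eta)I$. Hence $\|\hat{\mathbb E}[(g-\bar g_X)\phi]\|^2\le(1+\eta)V_X(g)$, and likewise for $Y$. Both variances are at most one, because $g$ is 1-Lipschitz. Expanding the square with (4) gives
$$\tilde{\mathbb E}(g(x)-g(y))^2\ge(\bar g_X-\bar g_Y)^2-\eta\big(V_X(g)+V_Y(g)\big)\ge(\bar g_X-\bar g_Y)^2-2\eta .\tag{6}$$

**The input.** Put $M_X=\hat{\mathbb E}[(x-\bar x)\phi^\top]$ and $M_\mu=\mathbb E_\mu[x\phi^\top]$, and define $M_Y$ and $M_\nu$ similarly. By (2), $\|\bar x-\mathbb E_\mu x\|\le\eta$ and $\|M_X-M_\mu\|_F\le2\eta$. The coordinate variances of $\mu$ sum to at most one, so $\|M_\mu\|_F\le1$. The same bounds hold for $Y$. Therefore
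$$\begin{aligned}\tilde{\mathbb E}\langle x,y\rangle&=\langle\bar x,\bar y\rangle+\langle M_X,M_Y\rangle\\&\ge\langle\mathbb E_\mu x,\mathbb E_\nu y\rangle+\langle M_\mu,M_\nu\rangle-10\eta\ \ge\ \mathbb E_P\langle x,y\rangle-11\eta ,\end{aligned}$$
where the last step applies Definition 2 to each coordinate. Since $\|x\|=\|y\|=1$,
$$\tilde{\mathbb E}\|x-y\|^2\le\mathbb E_P\|x-y\|^2+22\eta .\tag{7}$$

Combining (5), (6) and (7) gives an additive error of $24\eta+16\Gamma\eta\ln(2N)\le30\Gamma\eta\ln(2N)$. ∎

## Appendix D. Hard Instances: Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

**The coupling.** Identify a $10k$-dimensional subspace of $\mathbb R^d$ with $k$-tuples of symmetric $4\times4$ matrices under the Frobenius norm. For independent uniform vectors $u_1,\dots,u_k,v_1,\dots,v_k\in S^3$, let $\mu$ and $\nu$ be the laws of
$$x=k^{-1/2}(u_1u_1^\top,\dots,u_ku_k^\top),\qquad y=-k^{-1/2}(v_1v_1^\top,\dots,v_kv_k^\top).$$
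These are unit vectors, and
$$\|x-y\|^2=2+\frac2k\sum_{j=1}^k\langle u_j,v_j\rangle^2 .\tag{8}$$
Under $P$, let the pairs $(u_j,v_j)$ be independent uniformly random orthonormal pairs. Then $\mathbb E_P\|x-y\|^2=2$.

**Compressibility.** We use three standard facts about spherical harmonics on $S^3$ (Groemer, 1996).

- The harmonics of degree $n-1$ form a space of dimension $n^2$.
- The squares of an orthonormal basis of this space sum to $n^2$ at every point.
- Averaging over the great sphere orthogonal to a point acts on this space as multiplication by $\sin(n\pi/2)/n$.

Functions of $x$ are the functions of $(u_1,\dots,u_k)$ that are even in each $u_j$, and similarly for $y$. They decompose into orthogonal blocks indexed by tuples $\mathbf n$ of positive odd integers. Write $|\mathbf n|=\prod_jn_j$. Conditional expectation under $P$ acts on block $\mathbf n$ as $\pm1/|\mathbf n|$.

Let $\phi$ list orthonormal bases of the blocks with $1<|\mathbf n|\le1/\eta$, each multiplied by $|\mathbf n|^{-1/2}$. Let $\psi$ be the same list, multiplied by the signs of the eigenvalues. Both have mean zero and covariance at most $I$. The omitted nonconstant blocks have eigenvalues below $\eta$ in absolute value, which gives the second condition of Definition 2. Moreover,
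$$\|\phi\|^2=\|\psi\|^2\le\sum_{|\mathbf n|\le1/\eta}|\mathbf n|\le\eta^{-5/2}\Big(\sum_{n\text{ odd}}n^{-3/2}\Big)^k\le2^k\eta^{-5/2}=:\Lambda .$$
Theorem 3 therefore applies with
$$\eta=\epsilon^{k/20},\qquad N=\lceil10^6\,4^k\eta^{-9}\rceil .$$

**The samples are farther apart.** For independent uniform $u,v\in S^3$, the inner product has density $\frac2\pi\sqrt{1-t^2}\le\frac2\pi$. A $k$-dimensional ball of radius $\sqrt{ks}$ has volume at most $(2\pi es)^{k/2}$. By (8), independent $x$ and $y$ thus satisfy
$$\Pr\big[\|x-y\|^2\le2+2s\big]\le(8es/\pi)^{k/2}\le(7s)^{k/2}.$$

Take $s=12\epsilon\le1$. Call a point of $X$ *bad* if it is within $\sqrt{2+2s}$ of $Y$. The expected fraction of bad points is at most
$$N(84\epsilon)^{k/2}\le2\cdot10^6\big(4\sqrt{84}\,\epsilon^{1/20}\big)^k\le\tfrac14$$
for every $k\ge1$, once $\epsilon_0$ is small enough. With probability at least $1/2$, at most half the points are bad. Fix samples for which this and the conclusion of Theorem 3 both hold.

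Let $f$ be the distance to $Y$, which is 1-Lipschitz and vanishes on $Y$. By (8), $f\ge\sqrt2$ on $X$. At points that are not bad, $f\ge\sqrt{2+2s}\ge\sqrt2+s/2$. Hence $\bar f_X-\bar f_Y\ge\sqrt2+3\epsilon$.

If $g\in\mathcal N_L$ is within $\epsilon$ of $f$, then $\bar g_X-\bar g_Y\ge\sqrt2+\epsilon$. Lemma 2 and Theorem 3 give
$$2+2\epsilon\le(\bar g_X-\bar g_Y)^2\le2+240\,L\eta\ln(2N).$$
For small enough $\epsilon_0$, we have $\ln(2N)\le k\ln(1/\epsilon)$. This proves the displayed bound of the theorem.

For $k\ge21$, we have $k/20-1\ge k/420$. With $a=k\ln(1/\epsilon)$, the bound is at least $e^{a/420}/(120a)$, which exceeds $e^{a/840}$ for small enough $\epsilon_0$. Theorem 1 supplies the matching upper bound on $\ln L^*(\epsilon,d)$. ∎

### D.2 Proof of Theorem 5

**Part 1.** Let $N=\lceil e^{d/20}\rceil$ and $D=\lfloor c_1d\rfloor$. For a sufficiently small universal $c_1>0$ and all large $d$,
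$$10^6(e^3d/D)^{2D}\le N .$$
Put $t=2\ln(2Ld)/D$. If $t>1$, the claim follows from $|\bar g_X-\bar g_Y|\le2$.

Otherwise, let $P$ couple two uniform points of $Q^d$ independently across coordinates, with correlation $e^{-t}$ in each. Then $\mathbb E_P\|x-y\|^2=2(1-e^{-t})\le2t$. In terms of the Walsh characters $\chi_S$,
$$\operatorname{Cov}_P(u(x),v(y))=\sum_{S\ne\emptyset}e^{-t|S|}\,\hat u(S)\,\hat v(S).$$
The maps $\phi=\psi=(e^{-t|S|/2}\chi_S)_{1\le|S|\le D}$ show that $P$ is compressible with
$$\Lambda=(ed/D)^D,\qquad\eta=e^{-tD}=(2Ld)^{-2}.$$
Since $\eta\ge e^{-D}$, we have $10^6\Lambda^2/\eta^4\le N$. Lemma 2 and Theorem 3 give
$$(\bar g_X-\bar g_Y)^2\le2t+\frac{240L\ln(2N)}{(2Ld)^2}\le\frac{C\ln(2Ld)}{d}.$$

**Part 2.** By Hoeffding's inequality, two independent points differ in fewer than $d/4$ coordinates with probability at most $e^{-d/8}$. All $2N$ points are therefore at mutual distance at least one, except with probability $2N^2e^{-d/8}\le0.1$. On this event, $z\mapsto2\min\{\operatorname{dist}(z,Y),1\}-1$ is the required 2-Lipschitz function, and Theorem 2 gives the upper bound.

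The lower bound is trivial if $e^{cd/K^2}/(2d)\le1$. Otherwise, let $L$ be the largest integer strictly below this number. If $c$ is small enough, Part 1 gives $\bar g_X-\bar g_Y<2/K$ for every $g\in\mathcal N_L$, with probability at least $0.9$. No such $g$ has $Kg\ge1$ on $X$ and $Kg\le-1$ on $Y$. Hence $L_K(X,Y)\ge L+1\ge e^{cd/K^2}/(2d)$. ∎
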